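# On pointwise deconvolution from observations on a half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded, locally smooth function at a point when its convolution with a supersmooth kernel is observed in white noise only up to a finite time. The reciprocal Laplace transform of the kernel is assumed to be analytic in the right half-plane, with only real zeros, regular growth of order $\alpha\le2$ and a mild bound on its logarithmic derivative. This covers the Gaussian, logistic and heat conduction kernels, but not the Cauchy kernel. We find the minimax risk, with its exact constant, as a function of the suitably scaled end of the record. We also find the sharp horizon at which the rate of the two-sided problem is lost. For standard Gaussian blur and noise level $\varepsilon$, that rate is attained adaptively at distance $c\sqrt{2\ln(1/\varepsilon)}$ beyond the last observation for every $c<2/\pi$. For $c>2/\pi$ the data are asymptotically useless in the minimax sense.

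*Keywords:* adaptive estimation; deconvolution; exact constants; lower bounds; spectral factorization

## 1. Introduction

Let $f\in L_2(\mathbb R)$ be unknown, let $K\in L_1(\mathbb R)$ be a known kernel, and write $Kf=K*f$. Suppose that we observe

$$dy(t)=(Kf)(t)\,dt+\varepsilon\,dW(t),\qquad -\infty<t\le T, \tag{1}$$

where $W$ is a two-sided Wiener process. We want to estimate $f(0)$. The case $T=0$ is estimation in real time, $T>0$ allows a delay, and $T<0$ is prediction. We consider kernels whose Fourier transform $\hat K(\lambda)=\int K(t)e^{-i\lambda t}dt$ satisfies $\ln|\hat K(\lambda)|\sim-\gamma|\lambda|^\alpha$, and we put

$$N=\ln(1/\varepsilon),\qquad \Lambda=(N/\gamma)^{1/\alpha},\qquad \omega=N/\Lambda .$$

The case $T=\infty$ is well understood. Suppose that $f$ is bounded and $f^{(l)}\in L_p$ near the origin, and let $q=l-1/p$. Goldenshluger (1999, Theorems 2 and 3) proved that the minimax rate is $\Lambda^{-q}$. He also showed that it is attained by "direct tuning", that is, by a linear estimator whose bandwidth does not depend on the smoothness. For related rates and exact constants see Fan (1991), Efromovich (1997), Butucea and Tsybakov (2008), Butucea and Comte (2009) and Pensky (2017). All these estimators use data on both sides of the point.

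Less is known for finite $T$. With direct observations the usual rates can be attained on-line (Khasminskii and Liptser 2002). The same is true for Green's functions of ordinary differential operators, because inversion is then local and a one-sided smoothing kernel can be used. Severely ill-posed problems behave differently. In inverse heat conduction, some "future data" are routinely used to stabilize sequential methods (Beck *et al.* 1985; Lamm 1995). For the Gaussian kernel, Hölder-stable continuation of $Kf$ to the whole line requires a thick observation set (Wang *et al.* 2019), and a half-line is not thick. We know of no earlier determination of the minimax risk in (1) for a supersmooth kernel.

We determine how much of the record can be removed from Goldenshluger's theorem, and at what price. Let $T=\tau\omega$. Under Assumptions K1–K3 below, there is an explicit increasing function $\theta$ on $(0,1)$ with the following properties.

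- If $\tau=\theta(\rho)$, the minimax risk is asymptotically $\rho^{-q}$ times the two-sided minimax risk. Direct tuning still attains the rate.
- If $\tau\le\theta(0+)$, no estimator attains the rate $\Lambda^{-q}$.

For example, real-time estimation multiplies the risk by $(1.1996\ldots)^q$ for a Gaussian kernel and by $2^{q/2}$ for a logistic kernel. For heat conduction to unit depth, the rate is $N^{-2q}$ with delay $c/N$ when $c>1/\pi$, and only $N^{-q}$ when $c<1/\pi$.

Section 2 describes the estimator. The results are stated in Section 3 and proved in Section 4.

## 2. Construction of estimator

We combine the linear functional strategy used by Goldenshluger (1999) with the classical factorization and truncation method for causal filters (Wiener 1949; Bode and Shannon 1950). The standard facts on Hardy spaces that we use can be found in Koosis (1998).

Let $\Pi=\{\operatorname{Re}s>0\}$. A function $F$ on $\bar\Pi$ acts on $L_2(\mathbb R)$ as the Fourier multiplier $F(i\lambda)$. If $F$ is bounded and analytic in $\Pi$, this operator is *causal*: it preserves the property of vanishing on a half-line $(-\infty,t]$.

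Write $\hat K(\lambda)=1/E(i\lambda)$. Given a threshold $\varepsilon_1>0$, define

$$w_\varepsilon=\ln^+\frac{|\hat K|}{\varepsilon_1},\qquad S(s)=\varepsilon_1\exp\Big\{\frac1\pi\int\frac{w_\varepsilon(\xi)}{s-i\xi}\,d\xi\Big\},\qquad U=\frac1{ES}.$$

Both $S$ and $1/S$ are bounded and analytic in $\Pi$, and $K=SU$ as operators. With $Hw(\lambda)=\pi^{-1}\,\mathrm{p.v.}\!\int w(\xi)(\lambda-\xi)^{-1}d\xi$, we have

$$S(i\lambda)=\varepsilon_1e^{w_\varepsilon(\lambda)-iHw_\varepsilon(\lambda)},\qquad |S(i\lambda)|=\max(|\hat K(\lambda)|,\varepsilon_1),\qquad |U(i\lambda)|=\min(1,|\hat K(\lambda)|/\varepsilon_1). \tag{2}$$

We take $\varepsilon_1=\varepsilon e^{\sqrt N}$ in the estimator and $\varepsilon_1=\varepsilon$ in the lower bounds.

Fix a real function $\varphi$ with $\hat\varphi\in C_c^\infty$ and a number $A>0$. Let $G_N$ be the convolution of the indicator of $[-N^{2/3},N^{2/3}]$ with the $\mathcal N(0,2AN)$ density, and put $\varphi_N=\varphi G_N$. Define $g$, $h$ and the estimator $\tilde f$ by

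$$\hat g(\lambda)=\hat\varphi_N(\lambda/\Lambda)\,(ES)(i\lambda),\qquad h=S^{-1}\big(g\,1_{[-T,\infty)}\big),\qquad \tilde f=\int_{-\infty}^Th(-t)\,dy(t). \tag{3}$$

By causality, $h$ is supported in $[-T,\infty)$.

The motivation is as follows. The factor $S$ can be removed without looking into the future. The remaining factor $U$ does not attenuate the frequency $u\Lambda$ when $|u|<1$, but it delays that frequency by about $\theta(u)\omega$. So the component of $f$ at time $0$ and frequency $u\Lambda$ should be visible in the record precisely when $\theta(u)\omega<T$.

## 3. Pointwise deconvolution on a half-line

We impose three conditions on the real kernel $K\in L_1(\mathbb R)$.

**Assumption K1.** *$\hat K(\lambda)=1/E(i\lambda)$, where $E$ is analytic in $\Pi$, continuous on $\bar\Pi$, and has no zeros in $\bar\Pi$ off the positive real axis.*

**Assumption K2.** *There are $\alpha\in(0,2]$, $\gamma>0$ and $b\in\mathbb R$, with*

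$$\Delta:=\sin(\pi\alpha/2)-b\cos(\pi\alpha/2)\ge0,$$

*such that the following holds. Put $\beta=\pi/2-|\arg s|$ and $J(s)=|s|^\alpha(\cos\alpha\beta+b\sin\alpha\beta)$. Then, uniformly as $s\to\infty$ in $\bar\Pi$,*

$$\ln|E(s)|\le\gamma J(s)+o(|s|^\alpha).$$

*Equality holds uniformly in each sector $\delta\le|\arg s|\le\pi/2$, $\delta>0$.*

**Assumption K3.** *$\hat K$ is locally absolutely continuous, and $|\hat K'(\lambda)/\hat K(\lambda)|\le C(|\lambda|^{-\kappa}+|\lambda|^C)$ for some $C>0$ and $0\le\kappa<1$.*

The inequality $\Delta\ge0$ says only that $J$ is subharmonic. The parameter $b$ reflects the phase of $\hat K$, which plays no part when $T=\infty$. Examples are given in Section 3.3.

**Assumption F.** *The real function $f\in L_2(\mathbb R)$ satisfies $|f|\le M$ on $\mathbb R$. On $D=[-d,d]$, the derivative $f^{(l-1)}$ is absolutely continuous and $\|f^{(l)}\|_{L_p(D)}\le L$.*

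Here $L,M,d>0$, the integer $l\ge1$ and $p\in[1,\infty]$ are fixed, with $pl>1$. Apart from the normalization of $L$, this is the class in Goldenshluger's Theorem 2. We denote it by $\mathcal F$ and put

$$R_\varepsilon(T)=\inf_{\tilde f}\sup_{f\in\mathcal F}\big[\mathrm E_f|\tilde f-f(0)|^2\big]^{1/2}.$$

The infimum is over all estimators based on (1).

Define the *delay function*

$$\theta(u)=\alpha b\,u^{\alpha-1}-\frac{2\alpha}\pi\,\mathrm{p.v.}\!\int_0^1\frac{v^\alpha}{v^2-u^2}\,dv,\qquad 0<u<1. \tag{4}$$

**Lemma 1.** *The function $\theta$ is a continuous increasing bijection of $(0,1)$ onto $(\tau_*,\infty)$. If $\alpha>1$, or if $\alpha<1$ and $\Delta=0$, then*

$$\tau_*=\frac{2\alpha}{\pi(1-\alpha)}.$$

*In the other cases $\tau_*=-\infty$.*

*Proof.* For $\alpha=1$, integration gives $\theta(u)=b+\pi^{-1}\ln\{u^2/(1-u^2)\}$.

For $\alpha<1$, the principal value integral over $(0,\infty)$ equals $(\pi/2)\tan(\pi\alpha/2)u^{\alpha-1}$. Expanding the integral over $(1,\infty)$ in powers of $u$ gives

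$$\theta(u)=-\frac{\alpha\Delta}{\cos(\pi\alpha/2)}\,u^{\alpha-1}+\frac{2\alpha}\pi\sum_{k\ge0}\frac{u^{2k}}{2k+1-\alpha}. \tag{5}$$

By analytic continuation in $\alpha$, this also holds for $1<\alpha\le2$. In both cases the first term is non-decreasing in $u$. The terms with $k\ge1$ are strictly increasing, and their sum diverges as $u\to1$. Letting $u\to0$ gives $\tau_*$. □

For $\tau>\tau_*$ we write $\rho(\tau)=\theta^{-1}(\tau)$. We call $\tau_*\omega$ the *horizon*.

### 3.1. Estimation within the horizon

**Theorem 1.** *Let Assumptions K1–K3 hold, and let $T=\tau\omega$ with fixed $\tau>\tau_*$. Let $\varphi$ be real, with $\hat\varphi\in C_c^\infty(-\rho(\tau),\rho(\tau))$ equal to $1$ near the origin. If $A$ is large enough, depending on $K$, $\tau$ and $\varphi$ only, then the estimator (3) satisfies*

$$\limsup_{\varepsilon\to0}\ \Lambda^{q}\sup_{f\in\mathcal F}\big[\mathrm E_f|\tilde f-f(0)|^2\big]^{1/2}\le C(\varphi,l,p)\,L$$

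*for every choice of $l,p,L,M,d$.*

Thus one linear estimator has the two-sided rate on all these classes. To describe the exact risk, let

$$B_{l,p}=\sup\big\{\psi(0):\ \psi\text{ real},\ \hat\psi\in C_c^\infty(\mathbb R\setminus[-1,1]),\ \|\psi^{(l)}\|_p\le1\big\}.$$

This is the best constant in an inequality of Bohr–Favard type; see Hörmander (1954) for $p=\infty$. For instance, $B_{l,2}=\{\pi(2l-1)\}^{-1/2}$.

**Theorem 2.** *Let Assumptions K1–K3 hold and fix $\tau\in\mathbb R$. If $\tau>\tau_*$, then as $\varepsilon\to0$,*

$$R_\varepsilon(\tau\omega)\sim B_{l,p}\,L\,\{\rho(\tau)\Lambda\}^{-q},\qquad \frac{R_\varepsilon(\tau\omega)}{R_\varepsilon(\infty)}\to\rho(\tau)^{-q}. \tag{6}$$

*If $\tau\le\tau_*$, then $\Lambda^qR_\varepsilon(\tau\omega)\to\infty$.*

The content of the theorem lies in the factor $\rho(\tau)$; the constant $B_{l,p}$ already belongs to the two-sided problem. Since $R_\varepsilon(T)$ is monotone in $T$, (6) remains true when $T/\omega\to\tau>\tau_*$. For the same reason, the truncated record is asymptotically as good as the full one if and only if $T/\omega\to+\infty$.

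### 3.2. Estimation beyond the horizon

When $\alpha>1$, the time unit $\omega$ tends to infinity and the horizon is negative. When $\alpha<1$, $\omega$ tends to zero and a finite horizon is positive. Crossing the horizon has a different effect in the two cases.

**Theorem 3.** *Let Assumptions K1–K3 hold and fix a real $\tau<\tau_*$.*

(i) *If $\alpha>1$, then $R_\varepsilon(\tau\omega)\to M$.*

(ii) *If $\alpha<1$ and $E$ has no zeros in $\Pi$, then $R_\varepsilon(\tau\omega)\asymp\omega^q=N^q\Lambda^{-q}$.*

In case (i), the estimator that is identically zero is asymptotically minimax.

For $p\ge2$, all the test functions in our lower bounds satisfy $\|f^{(l)}\|_{L_p(\mathbb R)}\le L$. For these $p$, Theorems 2 and 3 are therefore unchanged if smoothness is assumed on the whole line.

### 3.3. Examples

*Gaussian kernel.* For the $\mathcal N(0,\sigma^2)$ density we have $E(s)=e^{-\sigma^2s^2/2}$, $\alpha=2$, $\gamma=\sigma^2/2$ and $b=0$. By (5), $T$ and $\rho$ are related by

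$$T=\frac2\pi\,\sigma\sqrt{2N}\,\big(\rho\operatorname{artanh}\rho-1\big).$$

At $T=0$ this gives $\rho=0.8335\ldots$. The kernel stays above the noise level up to distance about $\sigma\sqrt{2N}$, but estimation is possible only up to the fraction $2/\pi$ of that distance.

*Logistic and hyperbolic secant kernels.* Here $E(s)=\sin(\gamma s)/(\gamma s)$ or $E(s)=\cos\gamma s$, with $\alpha=1$, $b=0$ and $\omega=\gamma$. For every fixed real $T$,

$$R_\varepsilon(T)/R_\varepsilon(\infty)\to\big(1+e^{-\pi T/\gamma}\big)^{q/2}.$$

There is no finite horizon. As $T\to-\infty$, $\rho\sim e^{-\pi|T|/(2\gamma)}$. This agrees with the rate at which digits are lost in analytic continuation along a strip (Trefethen 2020).

*Heat conduction.* Let $f$ be the surface temperature of a half-space with unit diffusivity, and let $Kf$ be the temperature at unit depth. Then

$$K(t)=(4\pi t^3)^{-1/2}e^{-1/(4t)}1_{\{t>0\}},\qquad E(s)=e^{\sqrt s},$$

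so $\alpha=1/2$, $\gamma=2^{-1/2}$, $b=1$ and $\Lambda=2N^2$. We obtain

$$T=\frac{\operatorname{artanh}\sqrt\rho+\arctan\sqrt\rho}{2\pi N\sqrt\rho}.$$

The critical delay is $1/(\pi N)$, although the kernel reaches the noise level at about time $1/(4N)$. The same formulae hold for an insulated slab, where $E(s)=\cosh\sqrt s$.

*Green's functions of infinite order.* Goldenshluger's examples with polynomial decay are the finite products $E(s)=\prod(1-s/a_j)$ of Hirschman and Widder (1955). The infinite products $E(s)=\prod_{j\ge1}(1-s^2j^{-2/\alpha})$, $0<\alpha<2$, satisfy K1–K3 with $b=0$ and $\gamma=\pi/\sin(\pi\alpha/2)$. This follows from the classical asymptotics of canonical products (Levin 1996). For all of them $\tau_*<0$, so the two-sided rate is attainable in real time.

The Cauchy kernel does not satisfy K1, and our results do not apply to it.

## 4. Proofs

Throughout, $\varepsilon$ is sufficiently small, and $c,C$ denote positive constants independent of $\varepsilon$ and of $f\in\mathcal F$. We write $O(N^{-\infty})$ for a quantity smaller than every negative power of $N$, and hence of $\Lambda$. A prime on an exponent denotes the conjugate exponent.

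### 4.1. Auxiliary results

Write $z=x+iu$. Let $w(u)=(1-|u|^\alpha)_+$, let $P[w]$ be its Poisson integral in $\Pi$, and put

$$V(z)=J(z)-1+P[w](z).$$

This function is continuous on $\bar\Pi$ and harmonic in $\Pi$ off the real axis. Its boundary values are $V(iu)=(|u|^\alpha-1)_+$.

Fix $r\in(1,2]$ with $r\kappa<1$. By K2 and K3, $w_\varepsilon$ has compact support and $w_\varepsilon'\in L_r$. So $w_\varepsilon$ is Hölder continuous, and $S$ is continuous on $\bar\Pi$. We shall also use

$$\|v\|_1\le C\big(\|\hat v\|_2+\|\hat v'\|_r\big). \tag{7}$$

This follows from the Cauchy–Schwarz inequality on $|t|\le1$, and from the Hölder and Hausdorff–Young inequalities applied to $tv(t)$ on $|t|>1$.

**Lemma 2.** *For either choice of $\varepsilon_1$ the following hold.*

(a) *For each fixed $a<1$, $|U(i\lambda)|=1$ when $|\lambda|\le a\Lambda$. Also $|U(i\lambda)|\le\exp(-c|\lambda|^\alpha)$ when $|\lambda|\ge2\Lambda$.*

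(b) *Uniformly in $\bar\Pi$,*

$$N^{-1}\ln|(ES)(\Lambda z)|\le V(z)+o(1)(1+|z|^\alpha).$$

*The left-hand side tends to $V$ uniformly on compact subsets of $\bar\Pi\setminus\mathbb R$.*

(c) *The derivative of $\lambda\mapsto U(i\lambda)$ has $L_r$-norm at most $N^C$. The operator $U$ is convolution with a function of $L_1$-norm at most $N^C$.*

*Proof.* By K2, for each $\eta>0$ we have $\big|\ln|\hat K(\lambda)|+\gamma|\lambda|^\alpha\big|\le\eta|\lambda|^\alpha+C_\eta$. Since $\gamma\Lambda^\alpha=N\sim-\ln\varepsilon_1$, this gives (a).

It also shows that $N^{-1}w_\varepsilon(\Lambda u)\to w(u)$ uniformly on $\mathbb R$. Hence $N^{-1}\ln|S(\Lambda z)|\to-1+P[w](z)$ uniformly on $\bar\Pi$, and (b) follows from K2.

By (2), the logarithmic derivative of $U(i\lambda)$ is $\hat K'/\hat K-w_\varepsilon'+iHw_\varepsilon'$. Here $|w_\varepsilon'|\le|\hat K'/\hat K|\,1_{[-2\Lambda,2\Lambda]}$, and $H$ is bounded on $L_r$. Together with (a) and K3, this gives the first part of (c). The second part follows from (7). □

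Extend $\theta$ to an even function on $\mathbb R$, with $\theta(0)=\tau_*$ and $\theta(u)=+\infty$ for $|u|\ge1$.

**Lemma 3.** *For every real $u_0$, $V(z)/x\to\theta(u_0)$ as $z\to iu_0$ within $\Pi$.*

*Proof.* By symmetry we may take $u_0\ge0$.

Let $0<u_0<1$. Then $V$ vanishes on the imaginary axis near $iu_0$, so it extends harmonically by reflection and $V/x\to\partial_xV(iu_0)$. We have $\partial_xJ(iu_0)=\alpha bu_0^{\alpha-1}$. By the Cauchy–Riemann equations,

$$\partial_xP[w](iu_0)=-Hw'(u_0)=-\frac{2\alpha}\pi\,\mathrm{p.v.}\!\int_0^1\frac{v^\alpha\,dv}{v^2-u_0^2}.$$

The sum of these two derivatives is $\theta(u_0)$.

For $u_0>1$ we have $V(iu_0)>0$, so the limit is $+\infty$. For $u_0=1$, put $m(v)=(v^\alpha-1)1_{[1,2]}(v)$. By reflection, $V-P[m]=O(x)$ near $i$. By Fatou's lemma,

$$\liminf_{z\to i}\frac{P[m](z)}x\ge\frac1\pi\int_1^2\frac{v^\alpha-1}{(v-1)^2}\,dv=\infty .$$

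Finally let $u_0=0$. With $\beta=\pi/2-|\arg z|$, put

$$V_1(z)=\begin{cases}-\Delta|z|^\alpha\sin(\alpha\beta)/\cos(\pi\alpha/2),&\alpha\ne1,\\ (2/\pi)(x\ln|z|+|u|\beta),&\alpha=1.\end{cases}$$

Then $J-V_1$ equals $\operatorname{Re}z^\alpha/\cos(\pi\alpha/2)$ in the first case and $bx-(2/\pi)\operatorname{Re}(z\ln z)$ in the second. Thus $V-V_1$ is harmonic throughout $\Pi$ and vanishes on the segment $(-i,i)$. By reflection, $(V-V_1)/x$ has a finite limit at $0$.

Now use $x=|z|\sin\beta$ and $|u|\beta\le x$. As $z\to0$, the ratio $V_1/x$ tends to $0$ if $\alpha>1$ or $\Delta=0$, and to $-\infty$ otherwise. So $V/x$ has a limit in $[-\infty,\infty)$ at $0$. By the first case, this limit is $\theta(0+)$. □

The Gaussian cut-off in the next lemma is a standard device for shifting contours.

**Lemma 4.** *Let $\hat\varphi\in C_c^\infty$ have support $\Sigma$. Then $\|(\varphi_N-\varphi)^{(j)}\|_p=O(N^{-\infty})$ for all $j\ge0$ and $p\in[1,\infty]$. Moreover, $\hat\varphi_N$ is entire, and for $|x|\le1$,*

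$$|\hat\varphi_N(u-ix)|\le\exp\big\{AN[x^2-\operatorname{dist}(u,\Sigma)^2]+o(N)\big\}$$

*uniformly in $u$ and $x$.*

*Proof.* The function $1-G_N$ and its derivatives are bounded, and they are $O(N^{-\infty})$ on $|t|\le N^{2/3}/2$. Since $\varphi$ is a Schwartz function, the first claim follows. The second follows from $\hat\varphi_N=(2\pi)^{-1}\hat\varphi*\hat G_N$ and $\hat G_N(\lambda)=2\lambda^{-1}\sin(N^{2/3}\lambda)e^{-AN\lambda^2}$. □

Call a real $\varphi$ *admissible* if $\hat\varphi\in C_c^\infty$ and $1-\hat\varphi(\lambda)=O(|\lambda|^l)$ at the origin. Let $k_\varphi$ be the $l$-fold primitive of $\delta_0-\varphi$ that vanishes at $-\infty$, where $\delta_0$ is the unit mass at $0$. The moments of $\delta_0-\varphi$ of order less than $l$ vanish. Hence $k_\varphi,\dots,k_\varphi^{(l-1)}$ are bounded and rapidly decreasing.

The next lemma is the usual duality of optimal recovery (cf. Donoho 1994), in the form we need.

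**Lemma 5.** *For any $\rho,\eta>0$ there is an admissible $\varphi$ with $\operatorname{supp}\hat\varphi\subset(-\rho,\rho)$ and $\|k_\varphi\|_{p'}\le(B_{l,p}+\eta)\rho^{-q}$.*

*Proof.* Take a real $\varphi_0$ with $\hat\varphi_0\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $k_0=k_{\varphi_0}$. Let $X$ be the space of real $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus[-1,1])$. For $\psi\in X$ we have $\psi(0)=(k_0*\psi^{(l)})(0)$. Differentiation and reflection map $X$ onto itself. So $B_{l,p}$ is the norm of the functional $v\mapsto\int k_0v$ on $X\subset L_p$, and in particular it is finite.

Fix $a>1$, and let $Y$ be the space of real $\zeta$ with $\hat\zeta\in C_c^\infty(-a,a)$. By the Hahn–Banach theorem, the $L_{p'}$-distance from $k_0$ to $Y$ equals $\int k_0v$ for some $v$ with $\|v\|_p\le1$ and $\hat v=0$ on $(-a,a)$. When $p=1$ we have $l\ge2$ and $k_0\in C_0(\mathbb R)$; in that case we work in $C_0(\mathbb R)$, and $v$ is a measure.

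Choose an even $\chi$ with $0\le\chi\le\chi(0)=1$ and $\hat\chi\in C_c^\infty$. Let $\chi_\delta$ be $\chi(\cdot/\delta)$ normalized to have integral one. For small $\delta$, the function $v_\delta=\chi_\delta*(\chi(\delta\,\cdot)v)$ belongs to $X$, and $\|v_\delta\|_p\le1$. Also $\int k_0v_\delta\to\int k_0v$, because $\chi(\delta\,\cdot)(\chi_\delta*k_0)\to k_0$ in $L_{p'}$. Hence the distance is at most $B_{l,p}$.

For $\zeta\in Y$, the function $\varphi=\varphi_0+\zeta^{(l)}$ is admissible and $k_\varphi=k_0-\zeta$. Replacing $\varphi(t)$ by $\nu\varphi(\nu t)$ multiplies $\|k_\varphi\|_{p'}$ by $\nu^{-q}$. It remains to take $\zeta$ nearly optimal, $\nu=\rho/a$, and $a$ close to $1$. □

### 4.2. Proof of Theorem 1

We prove that for every admissible $\varphi$ with $\Sigma=\operatorname{supp}\hat\varphi\subset(-\rho(\tau),\rho(\tau))$,

$$\sup_{f\in\mathcal F}\big[\mathrm E_f|\tilde f-f(0)|^2\big]^{1/2}\le\|k_\varphi\|_{p'}L\Lambda^{-q}+O(N^{-\infty}). \tag{8}$$

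The main step is to show that the truncation in (3) removes almost nothing.

Choose $a<\rho(\tau)$ with $\Sigma\subset(-a,a)$. Since $\theta<\tau$ on $[-a,a]$, Lemma 3 and compactness give $\eta>0$ and $x_1\in(0,1]$ such that

$$V(x+iu)\le(\tau-\eta)x,\qquad |u|\le a,\quad 0<x\le x_1. \tag{9}$$

By Lemma 2(b), $|(ES)(\Lambda z)|\le\exp\{C_1N(1+|u|)^2\}$ for $0\le x\le1$. Also $\operatorname{dist}(u,\Sigma)\ge c_1(1+|u|)$ for $|u|\ge a$. Take any $A$ with $Ac_1^2\ge C_1+|\tau|+2$. Then fix $x_0\in(0,x_1]$ with $Ax_0\le\min(\eta/2,1)$.

Put $Q(z)=\hat\varphi_N(-iz)(ES)(\Lambda z)$. Lemma 4 gives

$$|Q(x+iu)|\le\exp\{-N|\tau|-N(1+|u|)^2+o(N)\},\qquad |u|\ge a,\quad 0\le x\le x_0. \tag{10}$$

Lemmas 2(b) and 4, together with (9), give

$$|Q(x_0+iu)|\le\exp\{N(\tau-\eta/2)x_0+o(N)\},\qquad |u|\le a. \tag{11}$$

By (10) and Cauchy's theorem, the inversion integral for $g$ can be moved to the line $\operatorname{Re}z=x_0$:

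$$g(t)=\frac\Lambda{2\pi}\int Q(x_0+iu)\,e^{\Lambda(x_0+iu)t}\,du .$$

Since $\Lambda T=\tau N$, the exponential has modulus $e^{-N\tau x_0}e^{-\Lambda x_0|t+T|}$ when $t<-T$. So (10) and (11) show that $g_-=g1_{(-\infty,-T)}$ satisfies

$$\|g_-\|_1\le e^{-cN}. \tag{12}$$

Next we bound the stochastic error. Lemma 2(a) gives $|Q(iu)|\le\|\varphi\|_1$ for $|u|\le a$. With (10), this yields $\|g\|_2\le C\Lambda^{1/2}$. By (2), the standard deviation of $\tilde f$ is

$$\varepsilon\|h\|_2\le Ce^{-\sqrt N}\Lambda^{1/2}=O(N^{-\infty}).$$

The mean of $\tilde f$ is $(h*K*f)(0)$, and

$$h*K=U(g-g_-)=\Lambda\varphi_N(\Lambda\,\cdot)-Ug_-.$$

Put $\Phi=\Lambda\varphi(\Lambda\,\cdot)$. Lemma 2(c), Lemma 4 and (12) give $\|h*K-\Phi\|_1=O(N^{-\infty})$. As $|f|\le M$, the mean is $(\Phi*f)(0)+O(N^{-\infty})$.

Let $f_D$ be the function that agrees with $f$ on $D$ and has $f_D^{(l)}=f^{(l)}1_D$. On $D$, the derivatives of $f$ of order less than $l$ are bounded uniformly over $\mathcal F$. Thus $|f_D(t)|\le C(1+|t|)^{l-1}$, and $(\Phi*(f-f_D))(0)=O(N^{-\infty})$. Integration by parts and Hölder's inequality give

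$$|f(0)-(\Phi*f_D)(0)|=\Lambda^{1-l}\Big|\int_Dk_\varphi(-\Lambda t)f^{(l)}(t)\,dt\Big|\le\|k_\varphi\|_{p'}L\Lambda^{-q}.$$

This proves (8). The function $\varphi$ in the theorem is admissible for every $l$, and $A$ was chosen without reference to $\mathcal F$. □

### 4.3. Proof of Theorem 2

The upper bound in the first relation of (6) follows from (8) and Lemma 5. From now on $\varepsilon_1=\varepsilon$.

We use two facts for the lower bounds. First, suppose that $f=f_\varepsilon\in\mathcal F$ and $\|Kf\|_{L_2(-\infty,T]}=o(\varepsilon)$. The laws of (1) under $f$ and $-f$ then have total variation distance $o(1)$. Since $\frac12\{(\xi-f(0))^2+(\xi+f(0))^2\}\ge f(0)^2$ for every $\xi$,

$$R_\varepsilon(T)\ge(1-o(1))\,|f(0)|. \tag{13}$$

Second, let $U^*$ be the adjoint of $U$. The operator $S-KU^*$ has multiplier $S(1-|U|^2)$. By (2), this multiplier vanishes where $|\hat K|\ge\varepsilon$ and has modulus at most $\varepsilon$ elsewhere. Lemma 2(a) therefore gives

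$$\|Sv-KU^*v\|_2^2\le\frac{\varepsilon^2}{2\pi}\int_{|\lambda|>\Lambda/2}|\hat v|^2\le\varepsilon^2\|v\|_2^2,\qquad v\in L_2(\mathbb R). \tag{14}$$

All these operators preserve real functions.

Let $\rho=\rho(\tau)$. Take a real $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus[-\rho,\rho])$ and $\|\psi^{(l)}\|_p<1$. With $\psi_N=\psi G_N$, put

$$f_0(t)=L\Lambda^{-q}\psi_N(\Lambda t),\qquad v=Uf_0,\qquad v_1=v1_{(-\infty,T]}.$$

The function $f_0$ resembles the test function in Goldenshluger's lower bound. However, it may contain frequencies between $\rho\Lambda$ and $\Lambda$, which the full record would detect. We show that a negligible correction hides them up to time $T$. The key estimate is that, for suitable $A$,

$$\|v_1\|_2\le e^{-cN}. \tag{15}$$

Choose $\rho<a_1<a_2$ and $\delta\in(0,1)$ such that $\hat\psi$ is supported in $a_1+\delta\le|u|\le a_2-\delta$. We have

$$v(t)=\frac{L\Lambda^{-q}}{2\pi}\int\hat\psi_N(u)\,U(i\Lambda u)\,e^{i\Lambda ut}\,du .$$

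By Lemma 4, the bound $|U(i\lambda)|\le1$ and Plancherel's theorem, the part with $|u|\notin[a_1,a_2]$ has $L_2$-norm at most $e^{-cN}$. By conjugate symmetry, it remains to treat $u\in[a_1,a_2]$.

By K1, $U(\Lambda z)$ is analytic inside the rectangle $0\le x\le1$, $a_1\le u\le a_2$, and continuous up to its boundary. By Lemma 2(b), it is bounded there by $e^{C_2N}$. Since $\theta>\tau$ on $[a_1,a_2]$, Lemma 3 gives $\eta,x_1>0$ such that

$$V(x+iu)\ge(\tau+\eta)x,\qquad a_1\le u\le a_2,\quad 0<x\le x_1.$$

Choose $A$ with $A\delta^2/2\ge C_2+|\tau|+1$. Then choose $0<x_0\le\min(x_1,\delta/2)$ with $Ax_0\le\eta/2$.

Replace the segment $[ia_1,ia_2]$ by the other three sides of the rectangle of width $x_0$. For $t\le T$ we have $|e^{\Lambda zt}|=e^{N\tau x}e^{-\Lambda x(T-t)}$. On the side $x=x_0$, the modulus of the integrand is at most

$$\exp\{-N\eta x_0/2+o(N)\}\,e^{-\Lambda x_0(T-t)}.$$

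On the sides $u=a_1$ and $u=a_2$, it is at most $e^{-N+o(N)}e^{-\Lambda x(T-t)}$. The integral is therefore bounded by $e^{-cN}\{1+\Lambda(T-t)\}^{-1}$. This proves (15).

Now set $f=f_0-U^*v_1$. By Lemma 2(a) and (15), each derivative of $U^*v_1$ is $O(N^{-\infty})$ in both $L_2$ and $L_\infty$. Hence $f\in\mathcal F$, and $f(0)=L\Lambda^{-q}(\psi(0)+o(1))$. Moreover,

$$Kf=S(v-v_1)+(Sv_1-KU^*v_1).$$

The first term vanishes on $(-\infty,T]$ by causality. The second has norm $o(\varepsilon)$ by (14) and (15). So (13) applies. By scaling, the supremum of $\psi(0)$ over the permitted $\psi$ is $B_{l,p}\rho^{-q}$. This proves the first relation in (6).

For $T=\infty$, take $\hat\psi$ supported outside $[-1,1]$ and $f=L\Lambda^{-q}\psi(\Lambda\,\cdot)$. Then $\|Kf\|_2=o(\varepsilon)$, and (13) gives $\liminf\Lambda^qR_\varepsilon(\infty)\ge B_{l,p}L$. The matching upper bound follows from $R_\varepsilon(\infty)\le R_\varepsilon(\tau\omega)$ on letting $\tau\to\infty$. This proves the second relation in (6).

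Finally, if $\tau\le\tau_*$, then $R_\varepsilon(\tau\omega)\ge R_\varepsilon(\tau_1\omega)$ for every $\tau_1>\tau_*$. Since $\rho(\tau_1)\to0$ as $\tau_1\downarrow\tau_*$, the last assertion follows. □

### 4.4. Proof of Theorem 3

In both parts we take $f=U^*v$, with $v$ supported in $(T,\infty)$. By causality and (14),

$$\|Kf\|_{L_2(-\infty,T]}^2\le\frac{\varepsilon^2}{2\pi}\int_{|\lambda|>\Lambda/2}|\hat v|^2. \tag{16}$$

**(i)** Put $m_\varepsilon=w_\varepsilon-N=\max(\ln|\hat K|,-N)$ and

$$T_\varepsilon=\frac2\pi\int_0^\infty\frac{m_\varepsilon(\xi)}{1+\xi^2}\,d\xi .$$

The range $\xi\le1$ contributes $O(1)=o(\omega)$. For $\xi\ge1$ we have $|m_\varepsilon(\xi)|\le C\min(\xi^\alpha,N)$. Substituting $\xi=\Lambda u$ and using dominated convergence,

$$\frac{T_\varepsilon}\omega\to-\frac2\pi\int_0^\infty\frac{\min(u^\alpha,1)}{u^2}\,du=\tau_*.$$

In particular, $T_\varepsilon-T\to+\infty$.

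The function $w_\varepsilon$ is even, and $\mathrm{p.v.}\!\int_0^\infty(\lambda^2-\xi^2)^{-1}d\xi=0$ for $\lambda\ne0$. Therefore

$$Hw_\varepsilon(\lambda)+\lambda T_\varepsilon=\frac{2\lambda}\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{(1+\lambda^2)\,m_\varepsilon(\xi)}{(\lambda^2-\xi^2)(1+\xi^2)}\,d\xi .$$

For fixed $\lambda$ the right-hand side converges. Indeed, $m_\varepsilon$ eventually equals $\ln|\hat K|$ on each compact set, and the integrand is uniformly $O(\xi^{\alpha-4})$ at infinity. By (2), $U(i\lambda)e^{i\lambda T_\varepsilon}$ converges pointwise to a multiplier $U_0$ of modulus one.

Fix $0<M_0<M$. Since $q>0$, a sufficiently wide bump $f_0\in C_c^\infty$ satisfies $f_0(0)=\|f_0\|_\infty=M_0$ and $\|f_0^{(l)}\|_p<L$. Choose a real $v_0\in C_c^\infty$ within $\eta$ of $U_0f_0$ in the Sobolev space $W_2^{l+1}(\mathbb R)$. Put $v=v_0(\cdot-T_\varepsilon)$.

Eventually $v$ is supported in $(T,\infty)$, and the right-hand side of (16) is $o(\varepsilon^2)$. By dominated convergence, $f=U^*v\to U_0^*v_0$ in $W_2^{l+1}(\mathbb R)$. This limit is within $\eta$ of $f_0$. For small $\eta$, it follows that eventually $f\in\mathcal F$ and $f(0)\ge M_0-C\eta$. Thus (13) gives $\liminf R_\varepsilon(T)\ge M$. The zero estimator gives the reverse inequality.

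**(ii)** For large $C$, the function $C\operatorname{Re}(1+s)^\alpha-\ln|E(s)|$ is non-negative and harmonic in $\Pi$, and continuous on $\bar\Pi$. It is $o(|s|)$ on the ray $\arg s=\pi/4$. By the Herglotz representation, it is the Poisson integral of its boundary values. The same is true of $\operatorname{Re}(1+s)^\alpha$, and hence of $\ln|E|$.

Consequently $-\ln|U|$ is the Poisson integral of $n_\varepsilon=\ln^+(\varepsilon/|\hat K|)$, which vanishes on $[-\Lambda/2,\Lambda/2]$. Since $U$ is real on the positive axis,

$$U(s)=\pm\exp\Big\{-\frac2\pi\int_{\Lambda/2}^\infty\frac{s\,n_\varepsilon(\xi)}{s^2+\xi^2}\,d\xi\Big\},$$

where the sign is that of $E(1)$. For $|\mu|\le N/4$ this gives

$$U(i\mu/\omega)=\pm\exp\Big\{-\frac{2i\mu}\pi\int_{1/2}^\infty\frac{N^{-1}n_\varepsilon(\Lambda u)}{u^2-\mu^2/N^2}\,du\Big\}. \tag{17}$$

Here $N^{-1}n_\varepsilon(\Lambda u)$ is at most $Cu^\alpha$ and tends to $(u^\alpha-1)_+$. Also

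$$\frac2\pi\int_1^\infty\frac{u^\alpha-1}{u^2}\,du=\tau_*.$$

So (17) tends to $\pm e^{-i\mu\tau_*}$ for each $\mu$. Its derivative in $\mu$ is uniformly bounded on $|\mu|\le N/4$.

Take a real $\psi\in C_c^\infty(\tau,\infty)$ with $\psi(\tau_*)=1$, and put $v(t)=c_0\omega^q\psi(t/\omega)$. Then

$$f(t)=c_0\omega^q\psi_\varepsilon(t/\omega),\qquad \hat\psi_\varepsilon(\mu)=\overline{U(i\mu/\omega)}\,\hat\psi(\mu).$$

The functions $\psi_\varepsilon$ and $\psi_\varepsilon^{(l)}$ are uniformly bounded, and $|\psi_\varepsilon(0)|\to1$. By (7), $\|\psi_\varepsilon^{(l)}\|_1\le C$ as well. To see this, use the derivative bound for (17) on $|\mu|\le N/4$, and use Lemma 2(c) and the rapid decay of $\hat\psi$ elsewhere.

Hence $\|f^{(l)}\|_p\le Cc_0$ and $\|f\|_\infty\to0$, so $f\in\mathcal F$ for a small fixed $c_0$. Since $\|v\|_2\to0$, (16) and (13) give $R_\varepsilon(T)\ge c\,\omega^q$.

For the upper bound, put $t_j=-(\tau_*-\tau+j)\omega$ for $j=1,\dots,l$. Then $T-t_j=(\tau_*+j)\omega$ and $t_j\to0$. Theorem 1, applied to $f(\cdot+t_j)$ with $d/2$ in place of $d$, estimates each $f(t_j)$ with risk $O(\Lambda^{-q})$.

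Interpolate these $l$ estimates by a polynomial of degree less than $l$ and evaluate it at $0$. The interpolation weights do not depend on $\varepsilon$. At each node, $f$ differs from its Taylor polynomial of degree $l-1$ about $0$ by $O(\omega^q)$. The risk is therefore $O(\Lambda^{-q}+\omega^q)=O(\omega^q)$. □

## References

Beck, J.V., Blackwell, B. and St. Clair, C.R. (1985) *Inverse Heat Conduction: Ill-Posed Problems*. New York: Wiley.

Bode, H.W. and Shannon, C.E. (1950) A simplified derivation of linear least square smoothing and prediction theory. *Proc. IRE*, **38**, 417–425.

Butucea, C. and Comte, F. (2009) Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, **15**, 69–98.

Butucea, C. and Tsybakov, A.B. (2008) Sharp optimality in density deconvolution with dominating bias. I. *Theory Probab. Appl.*, **52**, 24–39.

Donoho, D.L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

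Efromovich, S. (1997) Robust and efficient recovery of a signal passed through a filter and then contaminated by non-Gaussian noise. *IEEE Trans. Inform. Theory*, **43**, 1184–1191.

Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

Goldenshluger, A. (1999) On pointwise adaptive nonparametric deconvolution. *Bernoulli*, **5**, 907–925.

Hirschman, I.I. and Widder, D.V. (1955) *The Convolution Transform*. Princeton, NJ: Princeton University Press.

Hörmander, L. (1954) A new proof and a generalization of an inequality of Bohr. *Math. Scand.*, **2**, 33–45.

Khasminskii, R. and Liptser, R. (2002) On-line estimation of a smooth regression function. *Theory Probab. Appl.*, **47**, 541–550.

Koosis, P. (1998) *Introduction to $H_p$ Spaces*, 2nd edn. Cambridge: Cambridge University Press.

Lamm, P.K. (1995) Future-sequential regularization methods for ill-posed Volterra equations. *J. Math. Anal. Appl.*, **195**, 469–494.

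Levin, B.Ya. (1996) *Lectures on Entire Functions*. Providence, RI: American Mathematical Society.

Pensky, M. (2017) Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.*, **45**, 1516–1541.

Trefethen, L.N. (2020) Quantifying the ill-conditioning of analytic continuation. *BIT*, **60**, 901–915.

Wang, G., Wang, M., Zhang, C. and Zhang, Y. (2019) Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\mathbb R^n$. *J. Math. Pures Appl.*, **126**, 144–194.

Wiener, N. (1949) *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. New York: Wiley.
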